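\documentclass[11pt]{article}

\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\di}{\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\pseudoregret}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the regret of Decreasing Hedge in the stochastic regime:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In this note, we revisit a theorem of Mourtada and Ga\"iffas: on i.i.d.\ losses with $M \geq 3$ experts and gap $\Delta$, Hedge with learning rate $2\sqrt{(\log M)/t}$ has pseudo-regret at most $(4 \log M + 25)/\Delta$.
  We prove the slightly better bound $(4 \log M + 6)/\Delta$ in three short steps.
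  Hoeffding's lemma controls the expected weight of each expert; a sum over time controls the total weight given to experts with gap at least $x$; and the integral of this quantity over $x$ is the pseudo-regret.
  No adversarial regret bound, potential function or self-bounding argument is needed.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In \emph{prediction with expert advice} \citep{littlestone1994weighted,freund1997decision,cesabianchi2006plg}, a learner repeatedly spreads a unit of weight over $M$ experts, and tries to lose little more than the best of them.
The \emph{Hedge} algorithm makes the weight of an expert decay exponentially with its past loss.
With a learning rate of order $\sqrt{(\log M)/t}$ in round $t$, it is called \emph{Decreasing Hedge}, and its regret after $T$ rounds is $O(\sqrt{T \log M})$ on any sequence of bounded losses.

\citet{mourtada2019optimality} discovered that this tuning also suits stochastic losses.
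If the loss vectors are i.i.d.\ and one expert beats all the others by $\Delta$ on average, their main result (Theorem~1 in their paper) bounds the pseudo-regret by $(4 \log M + 25)/\Delta$ at every horizon.
They also show that no algorithm can guarantee a smaller order than $(\log M)/\Delta$.
All the proofs of this rate for Decreasing Hedge that we know of start from an adversarial regret bound for time-varying learning rates, and then add an argument that exploits the gap.

\paragraph{Our contribution.}

We show that the adversarial analysis can be dispensed with, and that what remains becomes shorter as well.
Under the same assumptions and for the same algorithm, we prove the bound $(4 \log M + 6)/\Delta$ from Hoeffding's lemma and two elementary integrals.
The proof never compares the weights of two different rounds.
It therefore applies equally to non-monotone and data-dependent learning rates, provided that they are large enough.

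\paragraph{Related work.}

The closest work is that of \citet{mourtada2019optimality}, who cut time at $t_0 = \lceil 8 (\log M)/\Delta^2 \rceil$.
Up to $t_0$, they invoke the worst-case bound of \citet{chernov2010prediction}.
After $t_0$, they split each expected weight along a deviation event, replace the individual gaps by $\Delta$ through two monotonicity arguments, and sum the two resulting series.
We keep three elementary ingredients of their proof: the expression of the pseudo-regret through expected weights, the comparison of each weight with that of the best expert, and the bound of $\sum_t e^{-c\sqrt{t}}$ by an integral \citep[for which see also][]{seldin2014practical}.

A second route is due to \citet{amir2020prediction} and \citet{ito2021optimal}.
It starts from a refined adversarial bound, made of second-order terms and entropy terms, and bounds both kinds of terms by means of the regret itself.
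This self-bounding method also handles corrupted losses, which ours does not.
Its constants are larger: without corruption, \citet[Theorem~3]{ito2021optimal} obtains $33 + 100 (\log M)/\Delta$ for the rate $\sqrt{8 (\log M)/t}$.
\citet{bilodeau2023relaxing} treat a semi-adversarial model, by combining an adversarial bound with exponential moment estimates for the weights of bad experts.
Our first step is an estimate of that kind.

Direct probabilistic analyses are known for other algorithms, such as Follow-the-Leader \citep{degenne2016anytime}, and sorting experts by the size of their gap is a familiar idea.
Dyadic groups of gaps are used in private online learning by \citet{hu2021near}, and by \citet[Lemma~5]{cesari2026optimal}, who study exponential weights with a constant rate and add a potential argument for the large gaps.
Our last step is the continuous form of this grouping, namely the layer-cake formula; \citet[Lemmas~K.6 and~K.7]{hu2026three} use it to turn tail bounds on gaps into regret bounds for semi-bandits.
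We thus claim none of the tools as new.
Our observation is that together they suffice for Decreasing Hedge, including in the early rounds, and at no cost in the constants.

\paragraph{Outline.}

Section~\ref{sec:setting} fixes the notation.
Section~\ref{sec:results} states the bound, explains the idea behind it and gives an extension.
Section~\ref{sec:conclusion} discusses the scope of the method, and Section~\ref{sec:proofs} contains the complete proofs.

\section{The expert problem and Decreasing Hedge}
\label{sec:setting}

In round $t \geq 1$, the learner selects a probability vector $\bm v_t = (v_{i,t})_{1 \leq i \leq M}$.
It then observes a vector $\bm \ell_t = (\ell_{i,t})_{1 \leq i \leq M} \in [0,1]^M$ and pays $\bm v_t^\top \bm \ell_t$.
Write $L_{i,t} = \sum_{s=1}^t \ell_{i,s}$, with $L_{i,0} = 0$.
Hedge with learning rates $\eta_t > 0$ selects
\begin{equation}
  \label{eq:hedge}
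  v_{i,t} = \frac{e^{-\eta_t L_{i,t-1}}}{\sum_{j=1}^M e^{-\eta_t L_{j,t-1}}} \, .
\end{equation}

Throughout, the vectors $\bm \ell_1, \bm \ell_2, \dots$ are i.i.d.; the coordinates of a given vector may depend on each other in any way.
Let $i^*$ be an expert with the least expected loss, and let $\Delta_i = \E [\ell_{i,t} - \ell_{i^*,t}] \in [0,1]$ be the \emph{gap} of expert $i$.
The \emph{pseudo-regret} at horizon $T$ is
\begin{equation}
  \label{eq:pseudo-regret}
  \pseudoregret_T
  = \E \bigg[ \sum_{t=1}^T \big( \bm v_t^\top \bm \ell_t - \ell_{i^*,t} \big) \bigg]
  = \sum_{t=1}^T \sum_{i=1}^M \Delta_i \, \E [v_{i,t}] \, ,
\end{equation}
where the second equality holds because $\bm v_t$ is a function of $\bm \ell_1, \dots, \bm \ell_{t-1}$, hence independent of $\bm \ell_t$.

\section{Regret of Hedge on stochastic instances}
\label{sec:results}

\subsection{Constant regret for Decreasing Hedge}

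The following statement is Theorem~1 of \citet{mourtada2019optimality}, with $6$ in place of $25$.

\begin{theorem}
  \label{thm:main}
  Consider i.i.d.\ loss vectors in $[0,1]^M$, where $M \geq 3$, and let $\Delta > 0$ be such that $\Delta_i \geq \Delta$ for all $i \neq i^*$.
  At every horizon $T \geq 1$, Hedge with $\eta_t = 2 \sqrt{(\log M)/t}$ satisfies
  \begin{equation*}
    \pseudoregret_T \leq \frac{4 \log M + 6}{\Delta} \, .
  \end{equation*}
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof-main}.

\paragraph{Idea of the proof.}

For a level $x > 0$, consider
\begin{equation}
  \label{eq:def-N}
  N(x) = \sum_{t=1}^T \; \sum_{i \,:\, \Delta_i \geq x} \E [v_{i,t}] \, .
\end{equation}
If the learner drew an expert from $\bm v_t$ in each round, $N(x)$ would be the expected number of draws with gap at least $x$.
The experts with such a gap have total weight at most $1$ in any round, and their expected total weight decays quickly after about $(\log M)/x^2$ rounds.
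Hence $N(x) \lesssim (\log M)/x^2$ for $x \leq 1$.
The pseudo-regret is the area under the graph of $N$.
Since $N$ is constant on $(0, \Delta]$, this area is $O((\log M)/\Delta)$.

\begin{remark}
  This explains why no worst-case bound is needed.
  If time is cut once, at $t_0 \asymp (\log M)/\Delta^2$, then charging $1$ for each early round costs $(\log M)/\Delta^2$.
  This is too much, and the worst-case bound serves in the original proof to reduce it.
  Here, each level $x$ is charged $1$ per round only up to its own time $(\log M)/x^2$, and these charges already integrate to the right order.
\end{remark}

\subsection{General learning rates and tied experts}

The proof uses only a lower bound on $\eta_t$, and experts with zero gap do not enter~\eqref{eq:def-N}.
It therefore gives the following extension.

\begin{proposition}
  \label{prop:general}
  Consider i.i.d.\ loss vectors in $[0,1]^M$, where $M \geq 3$, and let $\Delta \in (0,1]$ be such that every nonzero gap is at least $\Delta$.
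  Let $c_0 \in (0,2]$, and let each $\eta_t$ be a measurable function of $\bm \ell_1, \dots, \bm \ell_{t-1}$ with $\eta_t \geq c_0 \sqrt{(\log M)/t}$.
  At every horizon $T \geq 1$, Hedge satisfies
  \begin{equation*}
    \pseudoregret_T \leq \frac{4}{c_0^2} \cdot \frac{4 \log M + 6}{\Delta} \, .
  \end{equation*}
\end{proposition}

The proof is in Section~\ref{sec:proof-general}.
Corollary~1 of \citet{mourtada2019optimality} also covers data-dependent rates, and allows losses that are dependent over time.
On the other hand, it requires a unique best expert and a worst-case guarantee for the algorithm, and its bound has an extra term of order $\log(1/\Delta)/\Delta$.

\section{Conclusion}
\label{sec:conclusion}

The optimal pseudo-regret of Decreasing Hedge on i.i.d.\ losses follows from a bound on its weights in a single round, summed over time and integrated over gap levels.
In particular, it does not depend on the worst-case optimality of the algorithm.
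The argument does rely on each expert having a gap that is fixed over time.
It is therefore no substitute for the analyses of adversarial losses with a gap \citep[Theorem~2]{mourtada2019optimality} or of corrupted losses \citep{amir2020prediction,ito2021optimal}.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

Set $a = 2 \log M$, so that $a \geq 2$, $e^a = M^2$ and $\eta_t = \sqrt{2a/t}$.

\paragraph{Step 1: one expert.}

Fix $t \geq 1$ and let $\lambda = \sqrt{a/t}$.
Since $t + 1 \leq 2t$, we have $\lambda \leq \eta_{t+1}$.
Using first $v_{i,t+1} \leq 1$, and then keeping only the term $j = i^*$ in the denominator of~\eqref{eq:hedge}, we get
\begin{equation}
  \label{eq:pathwise}
  v_{i,t+1} \leq (v_{i,t+1})^{\lambda/\eta_{t+1}} \leq e^{-\lambda (L_{i,t} - L_{i^*,t})} \, .
\end{equation}
The difference $L_{i,t} - L_{i^*,t}$ is a sum of $t$ independent variables in $[-1,1]$, each with mean $\Delta_i$.
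By Hoeffding's lemma (Lemma~\ref{lem:hoeffding} below),
\begin{equation}
  \label{eq:one-expert}
  \E [v_{i,t+1}] \leq e^{t \lambda^2/2 - t \lambda \Delta_i} = M e^{-\Delta_i \sqrt{a t}} \, .
\end{equation}

\paragraph{Step 2: sum over time.}

Let $x > 0$.
Each round contributes at most $1$ to the sum $N(x)$ in~\eqref{eq:def-N}, because the weights add up to $1$.
By~\eqref{eq:one-expert}, round $t+1$ also contributes at most $M^2 e^{-x \sqrt{at}} = e^{a - x\sqrt{at}}$.
The smaller of these two bounds is nonincreasing in $t$, so its sum over $t \geq 1$ is at most its integral over $(0, \infty)$.
Counting $1$ for the first round and substituting $u = x \sqrt{at}$, we obtain
\begin{align}
  N(x)
  &\leq 1 + \int_0^\infty \min \big( 1, e^{a - x \sqrt{at}} \big) \, \di t
  = 1 + \frac{2}{a x^2} \bigg( \int_0^a u \, \di u + \int_a^\infty u e^{a-u} \, \di u \bigg) \nonumber \\
  &= 1 + \frac{a^2 + 2a + 2}{a x^2}
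  \leq 1 + \frac{a+3}{x^2} \, .
  \label{eq:one-level}
\end{align}

\paragraph{Step 3: integrate over levels.}

Inserting $\Delta_i = \int_0^1 \bm 1 (\Delta_i \geq x) \, \di x$ in~\eqref{eq:pseudo-regret} gives $\pseudoregret_T = \int_0^1 N(x) \, \di x$.
No gap lies in $(0, \Delta)$, so $N(x) = N(\Delta)$ for $0 < x \leq \Delta$.
Since $\Delta \leq 1$, inequality~\eqref{eq:one-level} yields
\begin{equation*}
  \pseudoregret_T
  = \Delta N(\Delta) + \int_\Delta^1 N(x) \, \di x
  \leq 1 + (a+3) \Big( \frac{2}{\Delta} - 1 \Big)
  \leq \frac{2a + 6}{\Delta}
  = \frac{4 \log M + 6}{\Delta} \, ,
\end{equation*}
as claimed. \qed

\medskip

The only outside fact used above is the following case of a lemma of \citet{hoeffding1963probability}, which we include with its textbook proof.

\begin{lemma}
  \label{lem:hoeffding}
  If $X$ is a random variable in $[-1,1]$ and $\lambda \geq 0$, then $\E [e^{-\lambda X}] \leq e^{\lambda^2/2 - \lambda \E [X]}$.
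\end{lemma}

\begin{proof}
  The function $\psi(\lambda) = \log \E [e^{-\lambda X}]$ satisfies $\psi(0) = 0$, $\psi'(0) = -\E[X]$ and
  $\psi''(\lambda) = \E [X^2 e^{-\lambda X}] / \E [e^{-\lambda X}] - \psi'(\lambda)^2 \leq 1$.
  Taylor's formula gives the result.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}
\label{sec:proof-general}

Let $\kappa = c_0/2 \in (0,1]$, and take $\lambda = \kappa \sqrt{a/t}$ in Step~1.
This number is deterministic and at most $\eta_{t+1}$, so~\eqref{eq:pathwise} holds for every realization of the losses.
Since $e^{t \lambda^2/2} = M^{\kappa^2} \leq M$, Lemma~\ref{lem:hoeffding} gives $\E [v_{i,t+1}] \leq M e^{-\kappa \Delta_i \sqrt{at}}$.
The computation of Step~2, with $\kappa x$ in place of $x$ in the integrand, then shows that $N(x) \leq 1 + K/x^2$, where $K = (a+3)/\kappa^2 \geq 1$.
As no gap lies in $(0,\Delta)$, Step~3 gives $\pseudoregret_T \leq 1 + K (2/\Delta - 1) \leq 2K/\Delta$, which is the stated bound. \qed

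\end{document}
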